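\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}\xspace}
\newcommand{\coNP}{\textnormal{\textsc{coNP}}\xspace}
\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}\xspace}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\Umc}{\mathcal{U}}
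\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\ind}{\mn{ind}}
\newcommand{\tp}{\mn{tp}}
\newcommand{\tail}{\mn{tail}}

\title{Fitting \ALC and \ALCI Ontologies to ABox and Query Examples:\\
A Short Proof of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ontology $\Omc$ fits a collection of labeled examples $(\Amc,q)$, each
consisting of an ABox and a Boolean query, if $\Amc\cup\Omc$ entails $q$ for
every positive example and for no negative one. The ontology may use names that
do not occur in the examples. Funk, Grosser, and Lutz showed that, for \ALC and
for \ALCI, the existence of a fitting ontology is \coNP-complete for atomic and
full conjunctive queries, and \TwoExp-complete for conjunctive queries and their
unions. We give a shorter, self-contained proof. All bounds follow from one
characterization, which describes an element by the small trees that map to it.
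One reduction gives \TwoExp-hardness for both logics. It expresses disjunction
by a query that is a path and an ABox that consists of parallel copies of this
path.
\end{abstract}

\section{Introduction}

It is often easier to give examples of what a program, a query, or an ontology
should do than to write the object itself. A fitting problem asks whether any
object of the desired kind agrees with such examples. For ontologies that are
used to query data, \citet{FGL} proposed examples $(\Amc,q)$ made of an ABox and
a Boolean query. A positive example demands that $\Amc$ and the ontology
together entail $q$, and a negative example forbids this. They classified the
problem for atomic queries (AQs), conjunctive queries (CQs), CQs without
variables (full CQs), and unions of CQs (UCQs).

\begin{theorem}[\citealp{FGL}]\label{thm:main}
Let $\Lmc\in\{\ALC,\ALCI\}$. Then $(\Lmc,\Qmc)$-ontology fitting is
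\coNP-complete for $\Qmc\in\{\mathrm{AQ},\mathrm{FullCQ}\}$ and
\TwoExp-complete for $\Qmc\in\{\mathrm{CQ},\mathrm{UCQ}\}$.
\end{theorem}

The original proof has separate characterizations for AQs, full CQs, and UCQs.
The first two rest on results about constraint satisfaction. The third evaluates
queries in infinite unravelings. Proving and deciding it takes a lemma that
localizes matches and bounds degrees, bounded bisimulations, an imported finite
model construction, and an analysis of the ways in which a query can fold.
There are two \TwoExp lower bounds: a reduction from query entailment for \ALCI,
and a reduction from alternating Turing machines for \ALC that builds on the
gadgets of the first.

In this article, we give a shorter proof of Theorem~\ref{thm:main}. It differs
in three places.

First, we evaluate the query of a positive example in a \emph{finite} extension
of its ABox. The extension attaches to each individual all small trees that map
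to the image of that individual. The resulting condition is local by definition,
and the degree bound follows by keeping one copy of each small tree at each
element. A fitting ontology can be read off a coloring of the resulting forest.
This characterization serves all four query languages, for upper and lower
bounds alike.

Second, we remove disconnected ABoxes and queries beforehand, by a short
argument about entailment. The algorithm then only has to find a forest in which
every element passes one local test.

Third, we simulate disjunction with shortest paths. Suppose that an ABox
consists of parallel copies of a path between two individuals, and that the
query is this path. Then every match selects one of the copies, since a detour
outside the ABox would be too long. This argument ignores the direction of
edges, so the same reduction works for \ALC and \ALCI.

We use two results without proof: 3-colorability is NP-hard \citep{GJS}, and
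\TwoExp equals alternating exponential space \citep{CKS}. Our proof of
Theorem~\ref{thm:main} also allows empty ABoxes in positive examples.
\citet{FGL} exclude these for CQs and UCQs and conjecture that they make no
difference. Proofs that do not appear in the main text are given in full in the
appendix.

\paragraph{Related Work.}
The closest work is that of \citet{FGL}, and we keep its overall plan. From it
come the reading of positive examples as rules on countermodels of the negative
ones, unraveling along a homomorphism, the use of a fresh role for disconnected
queries, the splitting of examples into components, the \coNP algorithm, and the
use of mosaics. Its lower bounds already force variables to choose among parts
of an ABox, and our path gadget is a simpler form of that idea. Describing a
finite template by an ontology is part of the connection to constraint
satisfaction \citep{BCLW}. Cutting a match into trees is standard in query
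answering \citep{Lutz}. Our coloring argument is a variant of Theorem~1 of
\citet{GIM}, with graph-theoretic precursors in \citet{HH} and \citet{DMN}. We
prove the case that we need. Storing configurations in the leaves of trees and
comparing addresses bit by bit is also a known technique; for lower bounds of
this kind see \citet{Lutz} and \citet{tCS}. More recently, \citet{GL} studied
the fitting problem for Horn description logics, where simulations take the
place of homomorphisms.

\section{Preliminaries}

\subsection*{Description Logic}

We use the standard syntax and semantics of \ALC and \ALCI \citep{BHLS}.
Throughout, $\Lmc$ is one of these logics. An \emph{$\Lmc$-role} is a role name
or, if $\Lmc=\ALCI$, the inverse of one. \emph{$\Lmc$-concepts} are built from
$\top$ and concept names using $\neg$, $\sqcap$, and $\exists r$ for
$\Lmc$-roles $r$. An \emph{$\Lmc$-ontology} is a finite set of inclusions
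between $\Lmc$-concepts. A disjoint union of interpretations is a model of an
ontology if and only if every summand is.

An \emph{ABox} $\Amc$ is a finite set of assertions $B(a)$ and $r(a,b)$, and
$\ind(\Amc)$ is its set of individuals. For convenience we also admit assertions
$\top(a)$. Individuals denote themselves. We identify a non-empty ABox with the
interpretation on $\ind(\Amc)$ that it describes.

An \emph{edge} of an interpretation $\Imc$ is a triple $(d,r,d')$ with $r$ a
role name and $(d,d')\in r^\Imc$. Distance, degree, and connectedness refer to
the undirected graph formed by the edges, and a \emph{component} is a maximal
connected part. A \emph{homomorphism} is a map that preserves concept names and
edges. It need not fix individuals.

\subsection*{Queries}

A \emph{CQ} is an existentially closed conjunction of atoms $B(t)$ and
$r(t,t')$ whose \emph{terms} $t,t'$ are variables or individuals. We also view
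it as a set of atoms and as an interpretation on its terms. It is \emph{full} if
it has no variables, and an \emph{AQ} if it has the form $B(a)$. A \emph{match}
of a CQ in $\Imc$ is a homomorphism to $\Imc$ that fixes all individuals of the
CQ. In particular, these must belong to $\Delta^\Imc$. A \emph{UCQ} $q$ is a
possibly empty disjunction of CQs, and $\Imc\models q$ if one of them has a match
in $\Imc$. We write $\Amc\cup\Omc\models q$ if all common models of $\Amc$ and
$\Omc$ satisfy $q$.

\subsection*{ABox Examples and the Fitting Problem}

An \emph{example} is a pair $(\Amc,q)$ in which all individuals of $q$ occur in
$\Amc$. A \emph{collection} $E=(E^+,E^-)$ consists of finite sets of
\emph{positive} and \emph{negative} examples, and $\|E\|$ is its size. An
ontology $\Omc$ \emph{fits} $E$ if $\Amc\cup\Omc\models q$ holds for every
$(\Amc,q)\in E^+$ and for no $(\Amc,q)\in E^-$. The names used by $\Omc$ are not
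restricted. The problem \emph{$(\Lmc,\Qmc)$-ontology fitting} asks whether some
$\Lmc$-ontology fits a given collection with queries from~$\Qmc$.

We make three assumptions, none of which affects the answer. Distinct examples
share no individuals, since we can rename them. There is a negative example,
since otherwise $\{\top\sqsubseteq\bot\}$ fits. Finally, no ABox is empty.
Indeed, domains are non-empty, so under any ontology the ABoxes $\emptyset$ and
$\{\top(a)\}$ entail the same individual-free queries.

\section{Characterization for \texorpdfstring{\ALC and \ALCI}{ALC and ALCI}}
\label{sec:char}

Let $E$ be a collection of UCQ examples. Fix a number $n$ and a set $\Sigma$ of
at most $n$ concept and role names, subject to the following requirements. Each
ABox in $E$ has at most $n$ individuals, each CQ in $E$ has at most $n$ terms,
and $\Sigma$ contains all concept and role names of $E$ as well as a role name
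$u$ that does not occur in~$E$. We can always take $n=\|E\|+1$.

A \emph{tree} is an interpretation on the nodes of a finite rooted tree that has
exactly one edge, in either direction, between each non-root element and its
parent, and no other edges. It is \emph{small} if it has at most $n+1$ elements,
uses only names from $\Sigma$, and, in case $\Lmc=\ALC$, has all edges pointing
away from the root. Let $\Gamma$ be the set of small trees up to isomorphism, so
that $|\Gamma|\le 2^{O(n^2)}$. The \emph{type} of an element $d$ of $\Imc$ is
\[
  \tp_\Imc(d)=\{T\in\Gamma\mid\text{some homomorphism from $T$ to $\Imc$ sends
  the root to $d$}\}.
\]
Reading $T\in\Gamma$ from the root down gives an $\Lmc$-concept $C_T$ such that,
in every interpretation, $d\in C_T^\Imc$ if and only if $T\in\tp_\Imc(d)$. Since
$\Gamma$ contains the one-element trees, the type of $d$ determines which concept
names from $\Sigma$ hold at $d$.

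Let $h$ be a homomorphism from an ABox $\Amc$ of $E$ to $\Imc$. We obtain the
finite interpretation $\Amc^h$ from $\Amc$ by adding, for each $a\in\ind(\Amc)$
and each $T\in\tp_\Imc(h(a))$, a fresh copy of $T$ whose root is identified
with~$a$. Thus $\Amc^h$ depends only on $\Amc$ and the types of the elements
$h(a)$. Two further facts are immediate.
\begin{description}
\item[(F1)] The map $h$ extends to a homomorphism from $\Amc^h$ to $\Imc$.
\item[(F2)] In $\Amc^h$, an individual $a$ satisfies the same concept names from
$\Sigma$ as $h(a)$ does in $\Imc$, and the edges between individuals are those
of $\Amc$.
\end{description}

\begin{definition}\label{def:witness}
A \emph{witness} for $E$ is an interpretation $\Imc=\biguplus_{e\in E^-}\Imc_e$
such that
\begin{enumerate}
\item[(a)] for each $e=(\Amc,q)\in E^-$, the summand $\Imc_e$ is a model of
$\Amc$ with $\Imc_e\not\models q$;
\item[(b)] for each $(\Amc,q)\in E^+$ and each homomorphism $h$ from $\Amc$ to
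$\Imc$, we have $\Amc^h\models q$.
\end{enumerate}
\end{definition}

The logic enters this definition only through $\Gamma$.

\begin{example}
Take the positive example $(\{A(a)\},\exists x\,r(x,a))$ and the negative
example $(\{A(b)\},B(b))$. For \ALCI, the ABox $\{A(b),r(c,b)\}$ is a witness.
For \ALC there is none: Condition~(a) provides the homomorphism
$h\colon a\mapsto b$, and no edge of $\{A(a)\}^h$ points to $a$.
\end{example}

Put $k=n(|\Gamma|+1)$. A \emph{forest} for an ABox $\Amc$ is a model of $\Amc$
that uses only names from $\Sigma$ and has the following shape. Its elements are
words $aw$ with $a\in\ind(\Amc)$ and $w\in\{1,\dots,k\}^*$, and with each element
$di$, where $1\le i\le k$, it contains the \emph{parent} $d$. Its edges are
those of $\Amc$ and exactly one edge, in either direction, between each $di$ and
$d$. The \emph{depth} of $aw$ is $|w|$.

\begin{theorem}\label{thm:char}
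Let $E$ be a collection of UCQ examples with $E^-\ne\emptyset$ and let
$\Lmc\in\{\ALC,\ALCI\}$. The following are equivalent:
\begin{enumerate}
\item some $\Lmc$-ontology fits $E$;
\item $E$ has a witness;
\item $E$ has a witness in which each $\Imc_e$ is a forest for the ABox of $e$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. For ``$1\Rightarrow2$'', we take
countermodels of the negative examples and make $u$ the total relation on each
of them. For ``$2\Rightarrow3$'', we keep attaching to each element the trees in
its type. For ``$3\Rightarrow1$'', we color the forests with finitely many
colors. The ontology records the type of each color and which colors can be
adjacent.

\section{Atomic Queries and Full Conjunctive Queries}

Let $E$ be a collection of full CQ examples. We follow \citet{FGL} in running
the positive examples as rules. An ABox $\Cmc$ is \emph{derivable} if it arises
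from the union of the negative ABoxes by finitely many steps of the following
kind.
\begin{description}
\item[(R)] Choose $(\Amc,q)\in E^+$, a homomorphism $h$ from $\Amc$ to the
current ABox, and $B(a)\in q$. Add $B(h(a))$.
\end{description}
A derivable ABox $\Cmc$ is a \emph{refutation} if (i)~$q\subseteq\Cmc$ for some
$(\Amc,q)\in E^-$, or (ii)~$\Amc$ has a homomorphism to $\Cmc$ for some
$(\Amc,q)\in E^+$ such that $q$ contains a role atom that is not in $\Amc$.

\begin{proposition}\label{prop:ref}
A collection of full CQ examples has a witness if and only if it has no
refutation.
\end{proposition}

\begin{proof}
Let $\Imc$ be a witness. By induction, it is a model of every derivable ABox.
Indeed, the map $h$ in step~(R) is a homomorphism to $\Imc$, so
$\Amc^h\models q$, and $h(a)\in B^\Imc$ by~(F2). Now (i) would contradict
Condition~(a), and (ii) would contradict Condition~(b) by~(F2).

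Conversely, apply (R) until nothing changes, and let $\Cmc$ be the result. It is
the disjoint union of its restrictions to the individuals of the negative
examples. Failure of~(i) gives Condition~(a). Closure under~(R), failure
of~(ii), and~(F2) give Condition~(b).
\end{proof}

\begin{theorem}\label{thm:conp}
For $\Lmc\in\{\ALC,\ALCI\}$ and $\Qmc\in\{\mathrm{AQ},\mathrm{FullCQ}\}$,
$(\Lmc,\Qmc)$-ontology fitting is \coNP-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char} and Proposition~\ref{prop:ref}, no ontology fits
exactly when there is a refutation. At most $\|E\|^2$ assertions can be added
by~(R). So we can guess the steps, their homomorphisms, and the evidence for (i)
or~(ii), and verify them in polynomial time.

For hardness, write a graph $G$ and the triangle $K_3$ as ABoxes with one
symmetric role. With fresh individuals $a$ and $b$, take the positive example
$(G\cup\{A(a)\},B(a))$ and the negative example $(K_3\cup\{A(b)\},B(b))$. A
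refutation exists if and only if $G$ has a homomorphism to $K_3$, that is, $G$
is 3-colorable.
\end{proof}

\section{CQs and UCQs}

\subsection{Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $\Lmc\in\{\ALC,\ALCI\}$, $(\Lmc,\mathrm{UCQ})$-ontology fitting is in
\TwoExp.
\end{theorem}

Given $E$, fix $n=\|E\|+1$ and $\Sigma$ as in Section~\ref{sec:char}. Call an
example \emph{connected} if its ABox and each CQ in its query are non-empty and
connected.

\begin{lemma}\label{lem:conn}
In double exponential time, one can compute a list of collections such that an
$\Lmc$-ontology fits $E$ if and only if it fits a member of the list. Each
member consists of $2^{O(n)}$ connected examples and meets the requirements of
Section~\ref{sec:char} with the same $n$ and $\Sigma$.
\end{lemma}

We test the members one by one, accepting at once if a member has no negative
example. A homomorphism from a connected ABox to a disjoint union stays in one
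summand, and types can be computed within that summand. Hence a member has a
witness if and only if each of its negative examples, taken together with all
its positive examples, has one. We may therefore assume that all examples are
connected and that $(\Amc_0,q_0)$ is the only negative one.

Call an element $d$ of an interpretation $\Jmc$ \emph{good} if
\begin{itemize}
\item no match in $\Jmc$ of a CQ of $q_0$ has $d$ in its image, and
\item $\Amc^h\models q$ whenever $(\Amc,q)$ is a positive example and $h$ is a
homomorphism from $\Amc$ to $\Jmc$ with $d$ in its image.
\end{itemize}
A forest for $\Amc_0$ is a witness if and only if all its elements are good. By
connectedness, the images above lie within distance $n-1$ of $d$, and the type
of an element is determined within distance $n$ of it. So \emph{whether $d$ is
good depends only on the restriction of $\Jmc$ to the ball of radius $2n$
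around~$d$.}

\begin{definition}
A \emph{base} is a forest for $\Amc_0$ of depth at most $4n$ whose elements of
depth at most $2n$ are good. A \emph{mosaic} is a tree that uses only names from
$\Sigma$, whose nodes form a prefix-closed set of words over $\{1,\dots,k\}$ of
length at most $4n$, and whose elements of depth exactly $2n$ are good.
\end{definition}

Write $\Jmc[d,j]$ for the subtree of $\Jmc$ at $d$, cut off $j$ levels below
$d$, with the prefix $d$ removed from its elements. A mosaic $\Mmc$
\emph{continues} an element $d$ of $\Jmc$ if
$\Jmc[d,4n-1]=\Mmc[\varepsilon,4n-1]$. A set of mosaics \emph{supports} a base
or mosaic $\Jmc$ if each element of depth~1 in $\Jmc$ is continued by a mosaic
in the set.

The algorithm starts with the set of all mosaics and deletes unsupported
mosaics for as long as there are any. It accepts if the remaining set supports
some base.

\begin{lemma}\label{lem:elim}
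The algorithm accepts if and only if some forest for $\Amc_0$ is a witness.
\end{lemma}

A base or mosaic has $2^{O(n^3)}$ potential elements, each described by $O(n)$
bits. There are thus double exponentially many candidates. Goodness can be
tested in exponential time by trying all maps, since all their domains have at
most $n+1$ elements. The elimination takes time polynomial in the number of
candidates. By Lemma~\ref{lem:conn} we run it double exponentially often.
Together with Theorem~\ref{thm:char}, this proves Theorem~\ref{thm:upper}.

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $\Lmc\in\{\ALC,\ALCI\}$, $(\Lmc,\mathrm{CQ})$-ontology fitting is
\TwoExp-hard.
\end{theorem}

Let $M$ be an alternating Turing machine and let $\ell\ge2$ be given in unary.
It is \TwoExp-hard to decide whether $M$ accepts when started at position $0$ of
a blank circular tape with $2^\ell$ cells. This follows from \citet{CKS}, since
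$M$ can begin by writing an input word. We construct examples that have a
fitting ontology if and only if $M$ does \emph{not} accept. This suffices
because \TwoExp is closed under complement.

Let $\Lambda$ be the set of cell contents, that is, tape symbols possibly paired
with a state. A configuration is a map $K\colon\mathbb Z/2^\ell\mathbb
Z\to\Lambda$ in which exactly one cell carries a state. The initial one has a
content $\gamma_0$ at position $0$ and the blank $\Box$ elsewhere. We may assume
that each configuration $K$ has two successors $K^0$ and $K^1$, both equal to
$K$ if $K$ is halting. They are given by local rules
$f_0,f_1\colon\Lambda^3\to\Lambda$:
\[
  K^b(j)=f_b\bigl(K(j-1),K(j),K(j+1)\bigr).
\]
The accepting configurations are defined inductively. A configuration is
accepting if its state is accepting, or its state is existential and some
successor is accepting, or its state is universal and both successors are.

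The only negative example is $(\{\mn{Init}(a_0),L_0(a_0)\},\mn{Acc}(a_0))$. We
write a positive example $(\Amc,q)$ as a rule $\Amc\to q$, so the terms on the
left are individuals. We abbreviate an $r$-path of length $\ell$ with fresh
inner terms by $r^\ell(z,x)$.

A configuration is represented by a binary $r$-tree with levels
$L_0,\dots,L_\ell$, and a $t_b$-edge leads from its root to the root of its
$b$-th successor. The leaves are the cells. At a cell with position $j$, the
name $B_i^c$ says that bit $i$ of $j$ is $c$, where bit~1 is the least
significant. The name $S_\gamma$ says that the content is $\gamma$. The name
$P_{b,\delta,\gamma}$ says that the configuration is the $b$-th successor of one
with content $\gamma$ at position $j+\delta$. For all $b,c\in\{0,1\}$,
$1\le i\le\ell$, and $\gamma,\gamma',\gamma''\in\Lambda$, we use the following
positive examples:
\begin{align}
L_0(x)&\to\exists y\,\bigl(t_b(x,y)\wedge L_0(y)\bigr)\label{r:succ}\\
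L_{i-1}(x)&\to\exists y\,\bigl(r(x,y)\wedge L_i(y)\wedge B_i^c(y)\bigr)
  \label{r:tree}\\
B_i^c(x)\wedge r(x,y)&\to B_i^c(y)\label{r:bits}\\
B_i^0(x)\wedge B_i^1(x)&\to r(x,x)\label{r:excl}\\
\mn{Init}(z)\wedge r^\ell(z,x)\wedge B_1^0(x)\wedge\dots\wedge B_\ell^0(x)
  &\to S_{\gamma_0}(x)\label{r:head}\\
\mn{Init}(z)\wedge r^\ell(z,x)\wedge B_i^1(x)&\to S_\Box(x)\label{r:blank}\\
P_{b,-1,\gamma}(x)\wedge P_{b,0,\gamma'}(x)\wedge P_{b,1,\gamma''}(x)
  &\to S_{f_b(\gamma,\gamma',\gamma'')}(x)\label{r:step}\\
r^\ell(z,x)\wedge S_\gamma(x)\wedge
  \textstyle\bigwedge_{b\in D}\bigl(t_b(z,z_b)\wedge\mn{Acc}(z_b)\bigr)
  &\to\mn{Acc}(z).\label{r:acc}
\end{align}
We include \eqref{r:acc} with $D=\emptyset$ if $\gamma$ carries an accepting
state, with $D=\{0\}$ and with $D=\{1\}$ if it carries an existential state, and
with $D=\{0,1\}$ if it carries a universal state. By~(F2), the query of
\eqref{r:excl} never holds in $\Amc^h$. This example therefore makes $B_i^0$ and
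$B_i^1$ disjoint in every witness.

It remains to produce the names $P_{b,\delta,\gamma}$. Fix $b$, $\gamma$, and
$\delta\in\{-1,0,1\}$. Suppose that $x$ is a cell with content $\gamma$ and that
$y$ is a cell of the $b$-th successor configuration. We want to demand that
\[
  \bigl(S_\gamma(x)\wedge P_{b,\delta,\gamma}(y)\bigr)\ \vee\
  \mn{pos}(x)\neq\mn{pos}(y)+\delta .
\]
The equation $\mn{pos}(x)=\mn{pos}(y)+\delta$ is a conjunction of $\ell$
conditions, each on at most two bits of either position. For $\delta=0$ this is
clear. For $\delta=\pm1$, note that $j'=j+1$ modulo $2^\ell$ if and only if the
lowest bits differ and, for each $i<\ell$, the bits $i+1$ differ exactly when
bit $i$ is $1$ in $j$ and $0$ in $j'$. By listing the ways in which one condition
can fail, we can write our demand as
\begin{equation}\label{eq:disj}
  \bigvee_{i=1}^m\ \alpha_i(x)\wedge\beta_i(y),\qquad m=O(\ell).
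\end{equation}
Here $\alpha_1=S_\gamma$ and $\beta_1=P_{b,\delta,\gamma}$, and all other
$\alpha_i$ and $\beta_i$ are conjunctions of one or two bit names.

A CQ has to test the same concept names whichever disjunct is chosen. We
therefore give each cell a \emph{flag} for every conjunction $\alpha$ that
occurs as an $\alpha_i$ or $\beta_i$ in an instance of \eqref{eq:disj}. The flag
may be switched on only if $\alpha$ holds:
\begin{align}
L_\ell(x)&\to\exists y\,\bigl(s(x,y)\wedge F_\alpha(y)\bigr)\label{r:flag}\\
s(x,y)\wedge F_\alpha(y)\wedge\mn{On}(y)&\to\alpha(x).\label{r:on}
\end{align}
Now consider the path
\[
  a\xrightarrow{\ s\ }p\xleftarrow{\ s\ }x\xleftarrow{\ r^\ell\ }z
  \xrightarrow{\ t_b\ }z'\xrightarrow{\ r^\ell\ }y
  \xrightarrow{\ s\ }p'\xleftarrow{\ s\ }a'.
\]
For each triple $(b,\delta,\gamma)$ we add one positive \emph{path example}.
\begin{itemize}
\item Its ABox consists of $m$ copies of the path that share only $a$ and $a'$.
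The $i$-th copy also carries the assertions $S_\gamma(x_i)$,
$F_{\alpha_i}(p_i)$, and $F_{\beta_i}(p_i')$.
\item Its query is the path, with all terms other than $a$ and $a'$ quantified,
together with $\mn{On}(p)$ and $\mn{On}(p')$.
\end{itemize}

\begin{lemma}\label{lem:path}
Let $(\Amc,q)$ be a path example and $h$ a homomorphism from $\Amc$ to $\Imc$.
Then $\Amc^h\models q$ if and only if $h(p_i),h(p_i')\in\mn{On}^\Imc$ for some
$i$.
\end{lemma}

\begin{proof}
Since $\Amc^h$ arises from $\Amc$ by attaching trees at single elements, its
only simple paths from $a$ to $a'$ are the $m$ copies. A match of $q$ traces a
walk from $a$ to $a'$ of the same length as these. This walk is thus a shortest
one, and hence one of the copies. By~(F2), mapping $q$ onto the $i$-th copy is a
match exactly when $h(p_i),h(p_i')\in\mn{On}^\Imc$.
\end{proof}

The collection $E$ constructed above can be computed in polynomial time and does
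not depend on $\Lmc$.

\begin{lemma}\label{lem:red}
For $\Lmc\in\{\ALC,\ALCI\}$, the collection $E$ has a witness if and only if $M$
does not accept.
\end{lemma}

With Theorem~\ref{thm:char}, this proves Theorem~\ref{thm:lower}. As every CQ is
a UCQ, Theorems~\ref{thm:conp}, \ref{thm:upper}, and~\ref{thm:lower} together
give Theorem~\ref{thm:main}.

\section{Conclusion}

We have derived the complexity of fitting \ALC- and \ALCI-ontologies, for all
four query languages, from one characterization. The two logics differ in it
only through the set of small trees. The fitting ontologies that we construct
rely on auxiliary names, namely the colors and the role $u$. Our argument
therefore does not apply to fitting with a prescribed signature, a variant
suggested by \citet{FGL}.

\appendix

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}
``$1\Rightarrow2$''. Let $\Omc$ fit $E$. Since $u$ does not occur in $E$, we may
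assume after renaming that it does not occur in $\Omc$. For each
$e=(\Amc,q)\in E^-$, choose a model $\Imc_e$ of $\Amc$ and $\Omc$ with
$\Imc_e\not\models q$. Make the domains pairwise disjoint and reinterpret $u$ in
$\Imc_e$ as $\Delta^{\Imc_e}\times\Delta^{\Imc_e}$. The union $\Imc$ is a model
of $\Omc$ and satisfies Condition~(a).

For Condition~(b), let $(\Amc,q)\in E^+$ and let $h$ be a homomorphism from
$\Amc$ to $\Imc$. We unravel $\Imc$ along $h$ into an interpretation $\Umc$. Its
elements are the sequences $p=a\,r_1d_1\cdots r_jd_j$ with $j\ge0$,
$a\in\ind(\Amc)$, $\Lmc$-roles $r_i$, and $(d_{i-1},d_i)\in r_i^\Imc$, where
$d_0=h(a)$. Put $\tail(p)=d_j$, and let $p$ satisfy the same concept names as
$\tail(p)$. The edges of $\Umc$ are those of $\Amc$ and, for each sequence
$p\,r\,d$, one edge that makes it an $r$-successor of~$p$.

The map $\tail$ is a homomorphism. Moreover, for each $\Lmc$-role $r$, every
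$r$-successor of $\tail(p)$ is the tail of an $r$-successor of $p$. Induction on
$\Lmc$-concepts $C$ therefore gives $p\in C^\Umc$ if and only if
$\tail(p)\in C^\Imc$. So $\Umc$ is a model of $\Amc$ and $\Omc$, and some CQ of
$q$ has a match in $\Umc$.

Let $\Umc'$ be the restriction of $\Umc$ to the names in $\Sigma$ and to the
elements that lie in $\ind(\Amc)$ or in the image of this match. Without the
edges of $\Amc$, it falls apart into small trees, each rooted at its shortest
sequence. Let $T$ be one of them.
\begin{itemize}
\item If the root of $T$ is an individual $a$, then $\tail$ shows that
$T\in\tp_\Imc(h(a))$.
\item Otherwise $T$ has at most $n$ elements, all beginning with the same
individual $a$. Then $\tail$ maps $T$ into the summand that contains $h(a)$.
Add a new root to $T$, with a $u$-edge to the old root. The result is small, and
it belongs to $\tp_\Imc(h(a))$ because $u$ is total on that summand.
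\end{itemize}
In both cases $\Amc^h$ contains a copy of $T$, and in the first case this copy
is rooted at $a$. Hence $\Umc'$ has a homomorphism to $\Amc^h$ that fixes
$\ind(\Amc)$, and so $\Amc^h\models q$.

\medskip
``$2\Rightarrow3$''. Let $\Imc$ be a witness and let $e=(\Amc,q)\in E^-$. We
build a forest $\Fmc_e$ together with a homomorphism $\pi$ to $\Imc_e$. Start
with $\Amc$ and the identity map. Process every element $d$ exactly once, in
order of creation, as follows. For each $T\in\tp_\Imc(\pi(d))$, add a fresh copy
of $T$ whose root is identified with $d$, and extend $\pi$ by a homomorphism
from $T$ to $\Imc_e$ that sends the root to $\pi(d)$.

An element has at most $n$ children in the copy that created it and at most
$n|\Gamma|$ further children. Up to renaming, the limit $\Fmc_e$ is thus a forest
for $\Amc$. As $\pi$ fixes $\ind(\Amc)$, we have $\Fmc_e\not\models q$. Let
$\Fmc$ be the union of all $\Fmc_e$. Then $\tp_\Fmc(d)=\tp_\Imc(\pi(d))$ for all
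$d$: the inclusion $\subseteq$ holds because $\pi$ is a homomorphism, and
$\supseteq$ holds by construction. So if $h$ is a homomorphism from the ABox
$\Bmc$ of a positive example to $\Fmc$, then $\Bmc^h=\Bmc^{\pi\circ h}$. Hence
$\Fmc$ inherits Condition~(b) from $\Imc$.

\medskip
``$3\Rightarrow1$''. Let $\Imc$ be a witness as in Point~3. It is countable and
has bounded degree, so its balls of radius $n$ have bounded size. By coloring
greedily and then pairing with the type, we obtain a map $\chi_0$ on
$\Delta^\Imc$ with finite range such that
\begin{itemize}
\item distinct elements at distance at most $n$ have distinct values, and
\item $\chi_0(d)$ determines $\tp_\Imc(d)$.
\end{itemize}
Refine this map $n$ times by
\[
  \chi_{i+1}(d)=\bigl(\chi_i(d),\ \{(r,\chi_i(d'))\mid(d,d')\in r^\Imc\}\bigr).
\]
Here $r$ ranges over the role names in $\Sigma$ and their inverses, also when
$\Lmc=\ALC$. Call $\chi_n(d)$ the \emph{color} of $d$. It determines all
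$\chi_i(d)$ with $i\le n$, and there are finitely many colors. Take a fresh
concept name $V_c$ for each color $c$, and let $\Omc$ be the following
$\Lmc$-ontology:
\begin{align}
\top&\sqsubseteq\textstyle\bigsqcup_c V_c\label{o:cover}\\
V_c&\sqsubseteq C_T
  &&\text{if the elements of color $c$ have $T$ in their type,}\label{o:type}\\
V_c&\sqsubseteq\neg B
  &&\text{if $B\in\Sigma$ is false at the elements of color $c$,}\label{o:name}\\
V_c&\sqsubseteq\forall r.\neg V_{c'}
  &&\text{if $r\in\Sigma$ and no $r$-edge leads from color $c$ to color $c'$.}
  \label{o:edge}
\end{align}
Interpreting $V_c$ as the set of elements of color $c$ makes $\Imc$, and hence
each $\Imc_e$, a model of $\Omc$. By Condition~(a), $\Omc$ fits the negative
examples.

Now let $(\Amc,q)\in E^+$ and let $\Jmc$ be a model of $\Amc$ and $\Omc$.
By~\eqref{o:cover}, we can choose for each $a\in\ind(\Amc)$ an element $d_a$ of
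$\Imc$ such that $a\in V_{\chi_n(d_a)}^\Jmc$.

\smallskip\noindent
\textbf{Claim.} There is a homomorphism $h$ from $\Amc$ to $\Imc$ with
$\chi_0(h(a))=\chi_0(d_a)$ for all $a\in\ind(\Amc)$.

\smallskip
The claim finishes the proof. Indeed, $h(a)$ and $d_a$ have the same type, so
by~\eqref{o:type} there is a homomorphism from $\Amc^h$ to $\Jmc$ that fixes
$\ind(\Amc)$. Since $\Amc^h\models q$ by Condition~(b), we get $\Jmc\models q$.

To prove the claim, we first note the following, for $r$ a role name or an
inverse role and $0\le i<n$.
\begin{itemize}
\item[($*$)] If $(a,b)\in r^\Amc$ and $\chi_{i+1}(d)=\chi_{i+1}(d_a)$, then $d$
has an $r$-successor $d'$ with $\chi_i(d')=\chi_i(d_b)$.
\end{itemize}
This holds because, by~\eqref{o:edge}, some element with the color of $d_a$ has
an $r$-successor with the color of $d_b$, and $d$ agrees with that element on
$\chi_{i+1}$.

We treat each component of $\Amc$ separately. Take a spanning tree of it with
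root $a_0$ and put $h(a_0)=d_{a_0}$. Using~($*$), extend $h$ down the spanning
tree so that its edges are preserved and each $a$ at depth $j$ satisfies
$\chi_{n-j}(h(a))=\chi_{n-j}(d_a)$. The spanning tree has at most $n$ nodes.
Therefore $\chi_1(h(a))=\chi_1(d_a)$ for all its nodes $a$, and any two images
are at distance at most $n-1$.

Now let $r(a,b)$ be any role assertion of the component. By~($*$) with $i=0$,
the element $h(a)$ has an $r$-successor $d'$ with
$\chi_0(d')=\chi_0(d_b)=\chi_0(h(b))$. As $d'$ and $h(b)$ are at distance at most
$n$, they are equal. So $h$ preserves $r(a,b)$. Finally, if $B(a)\in\Amc$, then
$d_a\in B^\Imc$ by~\eqref{o:name}, and thus $h(a)\in B^\Imc$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
Consider an example $(\Amc,q)$ of $E$ with $q=q_1\vee\dots\vee q_j$. A
\emph{clause} of $q$ is a UCQ $p=p_1\vee\dots\vee p_j$ in which each $p_i$ is a
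component of $q_i$. By distributivity, $q$ is equivalent to the conjunction of
its clauses. For a component $\Bmc$ of $\Amc$, obtain $p_\Bmc$ from $p$ by
dropping the disjuncts that mention an individual outside $\Bmc$. We call the
connected example $(\Bmc,p_\Bmc)$ a \emph{piece}. For every $\Lmc$-ontology
$\Omc$,
\[
  \Amc\cup\Omc\models p\quad\Longleftrightarrow\quad
  \Bmc\cup\Omc\models p_\Bmc\ \text{ for some component $\Bmc$ of $\Amc$}.
\]
The direction ``$\Leftarrow$'' is clear. For ``$\Rightarrow$'', suppose that for
each $\Bmc$ there is a model $\Jmc_\Bmc$ of $\Bmc$ and $\Omc$ that falsifies
$p_\Bmc$. We may take these models to be pairwise disjoint. Their union is a
model of $\Amc$ and $\Omc$. A match of some $p_i$ in the union would lie in a
single $\Jmc_\Bmc$, because $p_i$ is connected. Then all individuals of $p_i$
would be in $\Bmc$, and $\Jmc_\Bmc$ would satisfy $p_\Bmc$. So the union
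falsifies~$p$.

Thus $\Amc\cup\Omc\models q$ if and only if, for each clause $p$, some piece
$(\Bmc,p_\Bmc)$ is entailed under $\Omc$. The examples of $E$ have $2^{O(n)}$
pieces in total. Go through all ways of labeling each piece as positive
(entailed) or negative (not entailed). Keep those labelings under which this
criterion holds for every example in $E^+$ and for none in $E^-$. After renaming
individuals apart, these labelings form the required list.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $\Fmc$ be a forest for $\Amc_0$, and consider the ball of radius $2n$ around
one of its elements. If the element has depth at most $2n$, the ball lies within
depth $4n$. Otherwise, let $d$ be the ancestor $2n$ levels above it. Then $d$ is
not an individual and the ball lies in $\Fmc[d,4n]$. Since goodness is local, we
obtain:
\begin{itemize}
\item[($\dagger$)] $\Fmc$ is a witness if and only if its restriction to depth
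$4n$ is a base and $\Fmc[d,4n]$ is a mosaic for every $d$ of depth at least~1.
\end{itemize}
If $\Fmc$ is a witness, then the set of these mosaics supports each of its
members and the base. None of them is ever deleted, so the algorithm accepts.

Conversely, suppose that the final set $S$ supports a base $\Jmc$. We build a
forest $\Fmc$ level by level. Start with the restriction of $\Jmc$ to depth~1,
and assign to each $d$ of depth~1 a mosaic $\Mmc_d\in S$ that continues it.
Whenever $\Mmc_d$ has been assigned and $i$ is an element of depth~1 in
$\Mmc_d$, create the element $di$. Copy its concept names and its edge to $d$
from $\Mmc_d$, and assign to it a mosaic $\Mmc_{di}\in S$ that continues $i$
in~$\Mmc_d$.

We show $\Fmc[d,j]=\Mmc_d[\varepsilon,j]$ for all $j\le4n$, by induction on $j$
and simultaneously for all $d$ of depth at least~1. For $j=0$ this holds by the
choice of $\Mmc_d$. For $j<4n$ and each child $di$, we have
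$\Fmc[di,j]=\Mmc_{di}[\varepsilon,j]=\Mmc_d[i,j]$, which gives the statement for
$j+1$. Hence $\Fmc[d,4n]=\Mmc_d$ for all such $d$, and the restriction of $\Fmc$
to depth $4n$ is $\Jmc$. By~($\dagger$), $\Fmc$ is a witness.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Consider a positive example $(\Amc,q)$ other than \eqref{r:excl} and the path
examples. Its query is a small tree rooted at an individual, for either choice
of $\Lmc$. By~(F1) and the definition of $\Amc^h$, we have $\Amc^h\models q$ if
and only if $q$ is true in $\Imc$ under $h$. For these examples, Condition~(b)
thus says that $\Imc$ satisfies the rule in the usual first-order sense. For
\eqref{r:excl}, it says that $B_i^0$ and $B_i^1$ are disjoint.

We define the intended interpretation $\Jmc$. Let $K_\varepsilon$ be the initial
configuration and put $K_{vb}=(K_v)^b$. The elements of $\Jmc$ are the pairs
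$(v,w)$ of binary words with $|w|\le\ell$, together with the flags introduced
below. We identify $a_0$ with $(\varepsilon,\varepsilon)$. There are $t_b$-edges
from $(v,\varepsilon)$ to $(vb,\varepsilon)$ and $r$-edges from $(v,w)$ to
$(v,wc)$. If $|w|=\ell$, then $(v,w)$ is the \emph{cell} of $v$ whose position
has the bits $w_1,\dots,w_\ell$. Concept names hold exactly as follows.
\begin{itemize}
\item The pair $(v,w)$ satisfies $L_{|w|}$, and $B_i^{w_i}$ for all $i\le|w|$.
\item The element $a_0$ satisfies $\mn{Init}$, and $(v,\varepsilon)$ satisfies
$\mn{Acc}$ if $K_v$ is accepting.
\item The cell of $v$ at position $j$ satisfies $S_{K_v(j)}$. The cell of $vb$
at position $j$ satisfies $P_{b,\delta,K_v(j+\delta)}$ for each
$\delta\in\{-1,0,1\}$.
\item Each cell has one $s$-successor for each $\alpha$, its $\alpha$-flag. This
flag satisfies $F_\alpha$, and it satisfies $\mn{On}$ if the cell satisfies
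$\alpha$.
\end{itemize}

``$\Leftarrow$''. Suppose that $M$ does not accept. We show that $\Jmc$ is a
witness. Condition~(a) holds since $a_0\notin\mn{Acc}^\Jmc$. Every $r$-path of
length $\ell$ leads from some $(v,\varepsilon)$ to a cell of $v$. Given this,
Condition~(b) for \eqref{r:succ}--\eqref{r:acc}, \eqref{r:flag}, and
\eqref{r:on} can be read off the definition of $\Jmc$.

Let $h$ be a homomorphism to $\Jmc$ from the ABox of the path example for
$(b,\delta,\gamma)$. No element of $\Jmc$ has two incoming edges, so
$h(x_i)=h(a)$ and $h(y_i)=h(a')$ for all $i$. For some $v$, therefore, $h(a)$ is
a cell of $v$ with content $\gamma$ and $h(a')$ is a cell of $vb$. If their
positions $j$ and $j'$ satisfy $j=j'+\delta$, then the first disjunct of
\eqref{eq:disj} holds for this pair. Otherwise one of the other disjuncts holds.
Say that disjunct $i$ holds. Then $h(p_i)$ is the $\alpha_i$-flag of $h(a)$ and
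$h(p_i')$ is the $\beta_i$-flag of $h(a')$, and both satisfy $\mn{On}$.
Lemma~\ref{lem:path} gives Condition~(b).

\smallskip
``$\Rightarrow$''. Let $\Imc$ be a witness. Using
\eqref{r:succ}--\eqref{r:bits}, choose from the top down a map $\iota$ from the
pairs $(v,w)$ to $\Delta^\Imc$ that fixes $a_0$ and preserves the $t_b$-edges,
the $r$-edges, and the names $L_i$ and $B_i^c$. By~\eqref{r:excl}, a cell and
its image satisfy exactly the same bit names.

We show by induction on $|v|$ that $\iota$ preserves the names $S_\gamma$ on the
cells of $v$. For $v=\varepsilon$, this follows from \eqref{r:head} and
\eqref{r:blank}. For the step, let $y$ be the cell of $vb$ at position $j$ and
let $\delta\in\{-1,0,1\}$. Let $x$ be the cell of $v$ at position $j+\delta$,
and let $\gamma$ be its content. Map the ABox of the path example for
$(b,\delta,\gamma)$ to $\Imc$ as follows.
\begin{itemize}
\item Send $a$ to $\iota(x)$ and $a'$ to $\iota(y)$.
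\item In each copy, send the segment from $x_i$ to $y_i$ to the $\iota$-image of
the path from $x$ to $y$ in $\Jmc$.
\item Send $p_i$ to an $s$-successor of $\iota(x)$ in $F_{\alpha_i}^\Imc$, and
$p_i'$ to an $s$-successor of $\iota(y)$ in $F_{\beta_i}^\Imc$. These exist
by~\eqref{r:flag}.
\end{itemize}
This is a homomorphism, since $\iota(x)\in S_\gamma^\Imc$ by the induction
hypothesis. By Condition~(b), Lemma~\ref{lem:path}, and~\eqref{r:on}, there is
an $i$ such that $\alpha_i$ holds at $\iota(x)$ and $\beta_i$ holds at
$\iota(y)$. These two elements carry exactly the bits of $j+\delta$ and of $j$,
so $i=1$. Hence $\iota(y)$ satisfies $P_{b,\delta,K_v(j+\delta)}$. This holds
for all three values of $\delta$, and \eqref{r:step} shows that $\iota(y)$
satisfies $S_{K_{vb}(j)}$.

Finally, \eqref{r:acc} and induction on the definition of acceptance give
$\iota(v,\varepsilon)\in\mn{Acc}^\Imc$ whenever $K_v$ is accepting. Since
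$a_0\notin\mn{Acc}^\Imc$ by Condition~(a), $M$ does not accept.
\end{proof}

\end{document}
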